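# A Short Proof of Traffic Bisimulation for Mixed Periodic Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gleizer and Mazo studied linear systems that use periodic event-triggered control (PETC) until a Lyapunov sublevel set is reached, and periodic sampling afterwards. They showed that the resulting traffic is bisimilar to a finite tree of inter-sample sequences. The assumptions are that the initial states lie in a known sublevel set, that each PETC step contracts a quadratic Lyapunov function by a fixed factor, and that periodic steps do not increase it. We give a two-paragraph, self-contained proof of this theorem, with the same model, relation and horizon. The relation is the graph of a map from states to words, and one identity for this map yields both directions of the bisimulation. The identity also recovers their simulation result for unmodified PETC, for trajectories whose samples avoid the origin.

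## 1 Introduction

When several control loops share a network, every transmission has a cost. Event-triggered control [1] saves transmissions by sampling only when a condition on the state calls for it, and periodic event-triggered control (PETC, [2]) tests this condition only at the ticks of a clock. The price is that the sampling times depend on the state, so a scheduler needs a model of them.

Such traffic has been studied in two ways. One is asymptotic and asks what the inter-event times of planar systems do in the long run [3]. The other builds finite-state models whose outputs contain or equal the inter-event times [4], [5]. In this second line, Gleizer and Mazo [6] introduced mixed PETC (MPETC), which changes to periodic sampling near the origin. Under the Lyapunov assumptions recalled in Section 3, their main theorem [6, Theorem 1] gives a finite model exactly bisimilar to the MPETC traffic. Their later work uses sequences of fixed length to simulate unmodified PETC [7]. We know of no proof of the theorem besides the original one.

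The present work gives a simpler proof. The argument in [6] is elementary. It first bounds the duration of the PETC phase, in a lemma that counts traces. It then checks three simulation conditions for a relation defined by a list of constraints, and three more for its inverse. We instead label each state of the periodic phase with the *empty word*, label every other state with its inter-event time, and concatenate the labels along an orbit. Splitting off the first label gives the output and the successor together, for both phases and in both directions. No auxiliary system, trace count or external result is needed.

The theorem, the model and the geometric bound on the PETC phase are due to [6], which also describes its relation informally as recording the sequence that a state generates. Coding an orbit by a word is the basic device of symbolic dynamics [8]. That the graph of a homomorphism is a bisimulation is standard [9, Theorem 2.5], and we verify the case we need directly. Sublevel sets were used earlier to obtain finite bisimulations of stable linear systems, by inductive partition refinement [10]. Quotients by output behavior are treated in [11]. Our contribution is only the shorter derivation.

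### 1.1 Notation

Words are finite sequences, concatenation is written as juxtaposition, and $\varepsilon$ is the empty word. The *tail* map $T$ deletes the first letter: $T(k\sigma)=\sigma$ and $T(\varepsilon)=\varepsilon$. For a map $F$, we write $Fx$ for $F(x)$ and $F^i$ for the $i$-th iterate. The *graph* of $F$ is the set of pairs $(x,Fx)$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality.

## 2 Preliminaries

### 2.1 Periodic event-triggered control

The plant is linear, and its input is held between sampling times $0=t_0<t_1<\cdots$:

$$
\dot\xi(t)=\mathbf A\xi(t)+\mathbf B\mathbf K\xi(t_i),\qquad t\in[t_i,t_{i+1}),\quad \xi(t)\in\mathbb R^n. \tag{1}
$$

A time $s$ after a sample $x$, and up to the next sample, the state is $\Phi(s)x$, where

$$
\Phi(s):=e^{\mathbf As}+\int_0^s e^{\mathbf A\tau}\,d\tau\,\mathbf B\mathbf K .
$$

Fix a checking period $h>0$, a maximum number of periods $\bar k\ge1$, and a symmetric $2n\times2n$ triggering matrix $\mathbf Q$. Put

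$$
\mathbf M(k):=\Phi(hk),\qquad
\mathbf N(k):=\begin{bmatrix}\mathbf M(k)\\ \mathbf I\end{bmatrix}^{\mathsf T}\mathbf Q\begin{bmatrix}\mathbf M(k)\\ \mathbf I\end{bmatrix}.
$$

PETC sets $t_{i+1}=t_i+h\kappa(\xi(t_i))$, where

$$
\kappa(x):=\min\{k\in\{1,\dots,\bar k\}: x^{\mathsf T}\mathbf N(k)x>0\ \text{ or }\ k=\bar k\}. \tag{2}
$$

The sample following $x$ is therefore $Gx:=\mathbf M(\kappa(x))x$. Let $\underline k$ be the least value of $\kappa$, and let $\mathcal K:=\{\underline k,\dots,\bar k\}$.

### 2.2 Transition systems

The following notions are from [12]. All systems here are autonomous, so inputs are omitted.

**Definition 1 (Transition system).** A system $(\mathcal X,\mathcal X_0,\mathcal E,\mathcal Y,H)$ consists of states $\mathcal X$, initial states $\mathcal X_0\subseteq\mathcal X$, edges $\mathcal E\subseteq\mathcal X\times\mathcal X$, and an output map $H:\mathcal X\to\mathcal Y$. If $(x,x')\in\mathcal E$, then $x'$ is a *successor* of $x$. A *trace* is the output sequence along an infinite path from an initial state.

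**Definition 2 (Simulation relation).** Let $\mathcal S_a$ and $\mathcal S_b$ share an output set. A relation between their states is a simulation relation from $\mathcal S_a$ to $\mathcal S_b$ if:

- (i) each initial state of $\mathcal S_a$ is related to an initial state of $\mathcal S_b$;
- (ii) related states have equal outputs;
- (iii) whenever $x_a$ is related to $x_b$, each successor of $x_a$ is related to a successor of $x_b$.

**Definition 3 (Bisimulation).** A simulation relation from $\mathcal S_a$ to $\mathcal S_b$ is a bisimulation if its inverse is a simulation relation from $\mathcal S_b$ to $\mathcal S_a$. When one exists, we write $\mathcal S_a\cong\mathcal S_b$.

## 3 Problem formulation

Let $V(x)=x^{\mathsf T}\mathbf Px$ with $\mathbf P$ positive definite. The assumptions are those of [6], except that we omit global exponential stability from the first one because it is never used.

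**Assumption 1.** There is $a\in[0,1)$ with $V(Gx)\le aV(x)$ for all $x$.

**Assumption 2.** There is $h_{\mathrm P}>0$ with $V(\Phi(h_{\mathrm P})x)\le V(x)$ for all $x$.

**Assumption 3.** The initial state lies in $\mathcal X:=\{x:V(x)\le V_0\}$ for a given $V_0>0$.

Fix $r\in(0,1)$ and let $\mathcal X_{\mathrm P}:=\{x:V(x)\le rV_0\}$. MPETC waits for a time $h_{\mathrm P}$ after a sample in $\mathcal X_{\mathrm P}$, and follows (2) after any other sample. Its next sample $Fx$ and inter-sample time $H(x)$ are thus

$$
\big(Fx,\,H(x)\big):=
\begin{cases}
\big(\mathbf M(\kappa(x))x,\ h\kappa(x)\big), & x\in\mathcal X\setminus\mathcal X_{\mathrm P},\\
\big(\Phi(h_{\mathrm P})x,\ h_{\mathrm P}\big), & x\in\mathcal X_{\mathrm P}.
\end{cases} \tag{3}
$$

Since $V(Fx)\le V(x)$, the map $F$ sends $\mathcal X$ into itself. With $\mathcal Y:=\{h,2h,\dots,\bar kh,h_{\mathrm P}\}$, the MPETC traffic is the infinite system

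$$
\mathcal S_{\mathrm E}:=\big(\mathcal X,\ \mathcal X,\ \{(x,Fx):x\in\mathcal X\},\ \mathcal Y,\ H\big).
$$

**Problem 1.** Under Assumptions 1–3, exhibit a finite system bisimilar to $\mathcal S_{\mathrm E}$.

## 4 Main result

We first recall the solution proposed in [6, Definitions 4 and 5]. Let $\mathbb K_N$ be the finite set of words over $\mathcal K$ of length at most $N$, including $\varepsilon$. Let $\mathcal Q_k:=\{x\in\mathcal X:\kappa(x)=k\}$.

**Definition 4 (Inter-sample sequence relation [6]).** A pair $(x,k_1\cdots k_m)\in\mathcal X\times\mathbb K_N$ belongs to $\mathcal R_{\mathrm B}$ if and only if the points $x_0:=x$ and $x_i:=\mathbf M(k_i)x_{i-1}$ satisfy

$$
x_{i-1}\in\mathcal Q_{k_i}\setminus\mathcal X_{\mathrm P}\quad(1\le i\le m),\qquad x_m\in\mathcal X_{\mathrm P}. \tag{4}
$$

For $m=0$, this relates $\varepsilon$ to exactly the states of $\mathcal X_{\mathrm P}$.

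**Definition 5 (MPETC traffic model [6]).** Let $\mathcal X^{\mathrm B}\subseteq\mathbb K_N$ be the set of words related to some $x\in\mathcal X$. Define

$$
\mathcal S^{\mathrm B}:=\big(\mathcal X^{\mathrm B},\ \mathcal X^{\mathrm B},\ \{(\sigma,T\sigma):\sigma,T\sigma\in\mathcal X^{\mathrm B}\},\ \mathcal Y,\ H^{\mathrm S}\big),
$$

where $H^{\mathrm S}(k\sigma):=hk$ and $H^{\mathrm S}(\varepsilon):=h_{\mathrm P}$.

The next statement is [6, Theorem 1] when $N=\lceil\log_a r\rceil$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $0<r<1$, and let $N\ge1$ be an integer with $a^N\le r$. Then $\mathcal R_{\mathrm B}$ is a bisimulation, so $\mathcal S_{\mathrm E}\cong\mathcal S^{\mathrm B}$.*

*Proof.* Label $x\in\mathcal X$ by $\ell(x):=\varepsilon$ if $x\in\mathcal X_{\mathrm P}$, and by $\ell(x):=\kappa(x)$ otherwise. Concatenate the labels along the orbit:

$$
w(x):=\ell(x)\,\ell(Fx)\,\ell(F^2x)\cdots .
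$$

An orbit never leaves $\mathcal X_{\mathrm P}$ (Assumption 2), so the nonempty factors come first. There are at most $N$ of them, because $N$ steps from outside $\mathcal X_{\mathrm P}$ bring $V$ down to at most $a^NV_0\le rV_0$ (Assumption 1). Thus $w(x)\in\mathbb K_N$, and $w(x)=k_1\cdots k_m$ exactly when the points $x_i=F^ix$ satisfy (4). Under (4), the recursions $x_i=Fx_{i-1}$ and $x_i=\mathbf M(k_i)x_{i-1}$ coincide. Hence $\mathcal R_{\mathrm B}$ is the graph of $w$, and $\mathcal X^{\mathrm B}=w(\mathcal X)$.

Splitting off the first factor gives

$$
w(x)=\ell(x)\,w(Fx), \tag{5}
$$

where both sides are empty if $x\in\mathcal X_{\mathrm P}$. So the word $w(x)$ has output $H(x)$ and tail $w(Fx)$. This gives Definition 2 in both directions at once: (i) all states are initial, and $w$ maps all of $\mathcal X$ onto $\mathcal X^{\mathrm B}$; (ii) $x$ and $w(x)$ have the same output; (iii) each has exactly one successor, namely $Fx$ and $w(Fx)$, and these are related. ∎

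**Remark 1.** A count of traces now follows from the theorem. By (5), a state with $w(x)=k_1\cdots k_m$ has trace $hk_1,\dots,hk_m,h_{\mathrm P},h_{\mathrm P},\dots$. There are therefore at most $\sum_{m=0}^N|\mathcal K|^m$ traces. This sum should replace the closed form printed in [6, Lemma 1], which vanishes for $|\mathcal K|=2$. That slip does not affect the theorem.

**Remark 2.** The empty label cannot simply be replaced by the output $h_{\mathrm P}$. Grouping states by their traces, as in [11], forgets where the PETC phase ends when $h_{\mathrm P}/h\in\mathcal K$, and it can merge distinct states of $\mathcal S^{\mathrm B}$ (see Section 5). The empty label keeps this information and reproduces $\mathcal R_{\mathrm B}$ itself.

**Remark 3.** The model is computed as in [6]. For each of the finitely many words, (4) is a conjunction of quadratic inequalities in $x$. Its solvability is decidable when the coefficients are given exactly, for instance as rational numbers [13]. Theorem 1 does not depend on this fact.

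### 4.1 A derived result for the original PETC

Identity (5) also gives the simulation result [6, Theorem 2]. Take $V_0=1$, with $r$ and $N$ as in Theorem 1. Condition (4) does not involve the periodic dynamics, so Assumption 2 can be dropped here by letting $F$ be the identity on $\mathcal X_{\mathrm P}$ in the definition of $w$. For $x\ne0$, put

$$
u(x):=w\big(x/\sqrt{V(x)}\big).
$$

The PETC model $\mathcal S'$ of [6] has the values of $u$ as its states, all of them initial. Its output map is $H^{\mathrm S}$, and it has an edge from $\sigma$ to $\sigma'$ whenever $T\sigma$ is a prefix of $\sigma'$.

The normalization is undefined at the origin, a case not discussed in [6]. We therefore restrict to the set $\mathcal D$ of states whose $G$-orbit avoids $0$. If every $\mathbf M(k)$ is invertible, then $\mathcal D=\mathbb R^n\setminus\{0\}$. This restriction applies only to the following proposition.

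**Proposition 1.** *Let Assumption 1 hold. The graph of $u$ on $\mathcal D$ is a simulation relation from $(\mathcal D,\mathcal D,\{(x,Gx):x\in\mathcal D\},\mathcal Y,h\kappa)$ to $\mathcal S'$.*

*Proof.* For $y\in\mathcal X$, the word $w(y)$ is the sequence $\kappa(y)\kappa(Gy)\cdots$ truncated to length $\min\{m\ge0:V(G^my)\le r\}$. Let $0<c\le1$. Since $\kappa(cy)=\kappa(y)$ and $G(cy)=cGy$, replacing $y$ by $cy$ keeps the sequence and does not increase the length. So $w(cy)$ is a prefix of $w(y)$.

Given $x\in\mathcal D$, take $y=Gx/\sqrt{V(Gx)}$ and $c=\sqrt{V(Gx)/V(x)}\in(0,1)$. The point $x/\sqrt{V(x)}$ lies outside $\mathcal X_{\mathrm P}$, and $F$ sends it to $cy$. By (5), $u(x)=\kappa(x)\,w(cy)$. This word has output $h\kappa(x)$, and its tail is a prefix of $w(y)=u(Gx)$, which gives (ii) and (iii). Condition (i) holds because every state of $\mathcal S'$ is initial. ∎

## 5 Numerical example

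The following example can be checked by hand. Take $n=2$ and

$$
\mathbf A=0,\quad \mathbf B=\mathbf P=\mathbf I,\quad \mathbf K=-\operatorname{diag}(2,1),\quad \mathbf Q=\operatorname{diag}(0,0,1,-1),
$$

with $h=1/4$, $\bar k=2$, $h_{\mathrm P}=1/2$, $V_0=1$ and $r=1/4$. Then

$$
\mathbf M(1)=\operatorname{diag}(1/2,\,3/4),\qquad \mathbf M(2)=\Phi(h_{\mathrm P})=\operatorname{diag}(0,\,1/2).
$$

For $x=(p,q)$, we have $\kappa(x)=1$ if $|p|>|q|$, and $\kappa(x)=2$ otherwise. In the first case, $V(Gx)=p^2/4+9q^2/16\le\frac{13}{32}V(x)$. Also, $V(\mathbf M(2)x)\le V(x)/4$ for every $x$. The assumptions thus hold with $a=13/32$, and we may take $N=2$.

Since $\mathbf M(2)$ maps $\mathcal X$ into $\mathcal X_{\mathrm P}$, the letter $2$ can only end a word. This leaves five words, and all of them occur:

| $x$ | $Fx$ | $w(x)$ | $w(Fx)$ |
|---|---|---|---|
| $(0,0)$ | $(0,0)$ | $\varepsilon$ | $\varepsilon$ |
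| $(1,0)$ | $(0.5,\,0)$ | $1$ | $\varepsilon$ |
| $(0,1)$ | $(0,\,0.5)$ | $2$ | $\varepsilon$ |
| $(0.96,\,0.28)$ | $(0.48,\,0.21)$ | $11$ | $1$ |
| $(0.8,\,0.6)$ | $(0.4,\,0.45)$ | $12$ | $2$ |

The last two columns list the edges of $\mathcal S^{\mathrm B}$. Because $h_{\mathrm P}=2h$, the words $\varepsilon$ and $2$ have the same trace, as do $1$ and $12$. The model has five states but only three traces, as anticipated in Remark 2.

## 6 Conclusions

Under the Lyapunov assumptions of Gleizer and Mazo, their bisimulation theorem reduces to the identity $w(x)=\ell(x)w(Fx)$. The Lyapunov function serves only to make the periodic region invariant and to bound the length of $w(x)$. Combined with homogeneity, the same identity gives their simulation of unmodified PETC for trajectories whose samples avoid the origin. The models themselves, and the cost of computing them, are unchanged.
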